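\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\bw}{\overline{w}}

\title{Tight Convergence Rates of Asynchronous Federated SVRG and SAGA for Vertically Partitioned Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous training lets parties holding different features of the same samples fit a joint model without waiting for one another. Gu et al.\ (2020) introduced SGD, SVRG and SAGA algorithms for this purpose. However, their guarantees assume bounded gradients and tie the step size to the accuracy $\epsilon$, so that even the variance-reduced bounds are polynomial in $1/\epsilon$. In this paper, we determine the worst-case rates of the unchanged SVRG and SAGA algorithms. For $n$ samples, condition number $\kappa$ and bounded asynchrony, both need $O((n+\sqrt n\,\kappa)\log(1/\epsilon))$ epochs, with no gradient bound and a step size independent of $\epsilon$. Moreover, this rate is tight for SAGA, and it is tight for SVRG when $\kappa\ge\sqrt n$. The lower bound uses a linear model with three features, two workers, no delay and a deterministic schedule. Thus bounded fluctuations of the workers' speeds can cost a factor $\sqrt n$ compared with synchronous training.
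\end{abstract}

\section{Introduction}
In vertical federated learning, several organizations know different attributes of a common population and train one predictor while their records stay local. Each organization owns a block of the model. Their computing power is unequal and changes over time, so it is natural to let each update its block at its own pace.

\citet{gu2020} proposed three such algorithms, called AFSGD-VP, AFSVRG-VP and AFSAGA-VP, and analyzed them for strongly convex objectives with bounded imbalance and bounded delay. The framework has been extended to parties without labels \citep{zhang2021a} and to quasi-Newton directions \citep{zhang2021b}. Other results treat different settings. \citet{chen2020} obtained sublinear rates for SGD with independently activated workers. \citet{sun2017} allowed deterministic activation orders and delays, with exact gradients. \citet{cai2023} obtained a linear rate containing a factor $\sqrt n$ for a different method, which has a fixed cyclic order, no delay, and a recursive estimator with minibatches of size $\sqrt n$.

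With synchronous updates, SVRG \citep{johnson2013} and SAGA \citep{defazio2014} have complexity $O((n+\kappa)\log(1/\epsilon))$. The asynchronous guarantees are far from this. They assume bounded gradients, which is incompatible with strong convexity on $\mathbb R^d$, an issue noted for horizontal algorithms by \citet{leblond2018}. Furthermore, although the SVRG and SAGA rates of \citet{gu2020} are summarized there as $O(\log(1/\epsilon))$, their conditions force the step size to be $O(\sqrt\epsilon)$ when delays are present. The resulting epoch counts are at least of order $\epsilon^{-1/2}$, and also at least of order $\kappa^3$. Both extensions cited above retain the gradient bound and an $\epsilon$-dependent step size. To our knowledge, the true rates of these algorithms have remained open.

We determine them without changing the algorithms. Our contributions are the following.
\begin{enumerate}[leftmargin=0.2in]
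\item We prove that AFSVRG-VP and AFSAGA-VP converge linearly with complexity $O((n+\sqrt n\,\kappa)\log(1/\epsilon))$. The dependence on the asynchrony parameters is explicit, and the schedule may depend on the past of the run. We also remove the gradient bound for AFSGD-VP.
\item We prove matching lower bounds in $n$, $\kappa$ and $\epsilon$. In particular, no analysis can give these two algorithms the synchronous rate under the assumptions on asynchrony made by \citet{gu2020}.
\end{enumerate}

\noindent\textbf{Notations.} The following symbols are used throughout.
\begin{description}[leftmargin=5em,style=nextline,itemsep=0pt]
\item[$n,\ q$] The numbers of samples and of workers.
\item[$\nabla_\ell$] The gradient in the block of worker $\ell$, padded with zeros.
\item[$\psi(t),\ i_t$] The worker and the sample of iteration $t$.
\item[$\hw_t$] The possibly inconsistent model read at iteration $t$.
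\item[$\bw_k,\ e_k$] The model after $k$ epochs, and its error $\E f(\bw_k)-f(w^*)$.
\end{description}

\section{Asynchronous Federated Learning for Vertically Partitioned Data}
This section states the problem and then recalls the three algorithms.

\subsection{Problem Statement}
We seek the minimizer $w^*$ of
\[
f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathbb R^d .
\]
The coordinates are divided into $q$ blocks, and only worker $\ell$ changes block $\ell$. The main example is a regularized linear model, $f_i(w)=\mathrm{loss}(w^Tx_i,y_i)+g(w)$, in which the workers obtain $w^Tx_i$ by adding their partial inner products. Our upper bounds do not need this form. Our lower bounds hold within it.

\subsection{Brief Review of the Algorithms}
We number the updates globally as \citet{gu2020} do. At iteration $t$, worker $\ell=\psi(t)$ draws $i=i_t$ and reads a model that misses a set $D(t)$ of earlier updates. It then takes a step of size $\gamma$:
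\[
\hw_t=w_t+\gamma\sum_{u\in D(t)}\hv_u,\qquad w_{t+1}=w_t-\gamma\hv_t .
\]

\noindent\textbf{AFSGD-VP:} The direction is $\hv_t=\nabla_\ell f_i(\hw_t)$.

\smallskip
\noindent\textbf{AFSVRG-VP:} The direction is $\hv_t=\nabla_\ell f_i(\hw_t)-\nabla_\ell f_i(w^s)+\nabla_\ell f(w^s)$. An inner loop starts from the common snapshot $w^s$ and lasts $m$ epochs, as defined below. Its last iterate becomes $w^{s+1}$. The counters restart with each inner loop.

\smallskip
\noindent\textbf{AFSAGA-VP:} The direction is $\hv_t=\nabla_\ell f_i(\hw_t)-\alpha_i^\ell+\frac1n\sum_j\alpha_j^\ell$. Each worker keeps its own table, initially $\alpha_j^\ell=\nabla_\ell f_j(w_0)$, and sets $\alpha_i^\ell\leftarrow\nabla_\ell f_i(\hw_t)$ after the step.

\section{Theoretical Analyses}
We give the convergence results first, then the divergence result, and finally the complexities that they determine. The proofs are in the Appendix.

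\subsection{Convergence Analyses}
\subsubsection{Preliminaries}
Put $t_0=0$. The epoch $I_k=\{t_k,\dots,t_{k+1}-1\}$ is the shortest interval starting at $t_k$ in which every worker appears. We write $\bw_k=w_{t_k}$, and $k(t)$ for the epoch containing $t$.

\begin{assumption}[Convexity and smoothness]\label{a1}
Each $f_i$ is convex and $L$-smooth, and it is $L_{\max}$-smooth in each single block, where $L_{\max}\le L$. The average $f$ is $\mu$-strongly convex. We put $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}[Fresh samples]\label{a2}
There is a filtration $(\mathcal F_t)$ such that $\psi(t)$, $D(t)$ and $i_0,\dots,i_{t-1}$ are $\mathcal F_t$-measurable, and $i_t$ is uniform given $\mathcal F_t$.
\end{assumption}

\begin{assumption}[Bounded imbalance and overlap]\label{a3}
Each worker appears at most $\eta_1$ times in an epoch. The set $D(t)$ lies in $\{t-\tau,\dots,t-1\}$ and contains at most $\eta_2$ updates of each worker.
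\end{assumption}

These assumptions are implied by those of \citet{gu2020}. Our results use the quantities
\[
\Lambda=q\eta_1^2+\eta_2\tau,\qquad P_m=\eta_1^{3/2}m,\qquad
R_m=\max\bigl\{P_m^{1/2},\ \Lambda^{1/2},\ (P_m\Lambda)^{1/3}\bigr\}.
\]
Note that $R_m\le\max\{\eta_1^{3/4}\sqrt m,\Lambda\}$.

\subsubsection{Difficulties}
\noindent\textbf{Loss of the distance argument:} An epoch scales each block of the gradient by that worker's number of updates, and these numbers vary. The usual proof of the rate $n+\kappa$, which tracks $\|w-w^*\|^2$, therefore fails. Like \citet{sun2017} and \citet{gu2020}, we track $f$ instead.

\smallskip
\noindent\textbf{Controlling the variance:} Even for serial SVRG, the standard argument based on $f$ and smoothness gives $n+n^{2/3}\kappa$ \citep{reddi2016}. We use convexity to bound the variance by Bregman divergences between iterates. We then bound these divergences by gradients along the path (Lemma~\ref{l3}).

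\smallskip
\noindent\textbf{Tables of different ages:} The SAGA tables are refreshed at different and varying rates. We compare all of them with one moving average of past gradients (Lemma~\ref{l5}).

\subsubsection{AFSGD-VP}
For SGD, the gradient bound can be replaced by the variance at the solution.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, let $\sigma_*^2=\frac1n\sum_i\|\nabla f_i(w^*)\|^2$ and $\beta=L_{\max}+\gamma L^2\Lambda$. If $\gamma\beta\le1/(200\eta_1\kappa)$ and $\gamma\mu\tau\le2$, then AFSGD-VP satisfies
\[
e_k\le(1-\gamma\mu/4)^ke_0+54\gamma\beta\eta_1\sigma_*^2/\mu .
\]
\end{theorem}

\begin{remark}
The corresponding residual term of \citet{gu2020} is $\gamma\beta\eta_1qG/\mu$, where $G$ bounds all squared block gradients. Theorem~\ref{t1} replaces $qG$ by a multiple of $\sigma_*^2\le qG$, at the price of an $\epsilon$-independent cap on $\gamma$.
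\end{remark}

\subsubsection{AFSVRG-VP}
For SVRG, the residual term vanishes for every inner-loop length.

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a3}, let $\gamma\le1/(100LR_m)$ and $\rho=\frac14\min\{\gamma\mu,\frac1{m+\tau}\}$. Then AFSVRG-VP satisfies
\[
\E f(w^s)-f(w^*)\le(1-\rho)^{ms}\bigl(f(w^0)-f(w^*)\bigr).
\]
\end{theorem}

\begin{remark}
A snapshot costs each worker $n$ block gradients, so we charge it as $n$ epochs. With $m=n$, the snapshots only double the cost.
\end{remark}

\subsubsection{AFSAGA-VP}
For SAGA, the table size takes the place of the inner-loop length.

\begin{theorem}\label{t3}
Under Assumptions \ref{a1}--\ref{a3}, let $\gamma\le1/(100LR_n)$ and $\rho=\frac14\min\{\gamma\mu,\frac1{n+\tau}\}$. Then AFSAGA-VP satisfies $e_k\le(1-\rho)^ke_0$ for every $k$.
\end{theorem}

\begin{remark}
With the largest allowed step size, AFSAGA-VP and AFSVRG-VP with $m=n$ reach relative error $\epsilon\le\frac12$ within
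\begin{equation}\label{eq:rate}
O\bigl((n+\tau+\kappa R_n)\log(1/\epsilon)\bigr)
\end{equation}
epochs. If $\Lambda\le\sqrt n$, this is $O((n+\eta_1^{3/4}\sqrt n\,\kappa)\log(1/\epsilon))$, with no dependence on the delay or on the number of workers. In comparison, both variance-reduced theorems of \citet{gu2020} require $1/(\gamma\mu)\ge16\eta_1q\kappa^2L_{\max}/\mu\ge16\eta_1\kappa^3$, in addition to their $\epsilon$-dependent conditions.
\end{remark}

\subsection{Divergence Analysis}
For $\kappa\ge\sqrt m$, the order $1/(L\sqrt m)$ of these step sizes cannot be increased.

\begin{theorem}\label{t4}
There is an absolute constant $C_0$ with the following property. Let $n$ be a multiple of $4$. Let $m$ be the inner-loop length for AFSVRG-VP, and let $m=n$ for AFSAGA-VP. Whenever
\[
\gamma L\ge\frac{C_0}{\min\{\sqrt m,\kappa\}},
\]
there are a linear model, an initial point and a deterministic schedule for which the expected error tends to infinity (along the snapshots for AFSVRG-VP). The model has $d=3$, and each $f_i$ is $L$-smooth and $\mu$-strongly convex. The schedule has $q=2$ and $\tau=0$, with $\eta_1=2$ for AFSAGA-VP and $\eta_1=3$ for AFSVRG-VP.
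\end{theorem}

The model has two stiff directions and one flat direction. Motion along the flat direction makes the stored gradients stale, which injects noise into the stiff directions. An asymmetric loss converts this noise into a shift of the mean. The shift depends on the speed ratio, and alternating between two ratios turns it into further motion along the flat direction. The idea of rectifying unbiased noise by asymmetry and periodic driving comes from Brownian motors \citep{reimann2002}. Here the resulting motion also produces the noise, so it grows exponentially.

\subsection{Complexity Analysis}
Define the \emph{complexity} as the least number of epochs after which the expected relative error stays at most $\epsilon$, for all admissible problems and schedules. The parameters $\gamma$ and $m$ are chosen optimally as functions of $n,L,\mu,\epsilon$. For AFSVRG-VP the error is measured at the snapshots.

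\begin{corollary}\label{c5}
Let $q=2$, $\eta_1=3$, $\tau=0$, $\kappa\ge4$, and let $n$ be a multiple of $4$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\kappa\ge\sqrt n$ and $\epsilon\le\frac12$, both AFSVRG-VP and AFSAGA-VP have complexity $\Theta(\sqrt n\,\kappa\log(1/\epsilon))$.
\item If $\epsilon\le(2n)^{-6}$, AFSAGA-VP has complexity $\Theta((n+\sqrt n\,\kappa)\log(1/\epsilon))$.
\end{enumerate}
\end{corollary}

\begin{remark}
The lower bound concerns these algorithms, and Theorem~\ref{t2} also gives a way past it. \citet[Theorem 1.1]{frostig2015} show that for $\lambda>2\mu$, relative error $\epsilon$ is reached by solving $O(\sqrt{\lambda/\mu}\log(1/\epsilon))$ problems $\min f+\frac\lambda2\|\cdot-w'\|^2$. Each is started at $w'$ and must have its expected error reduced by the factor $4(1+2\lambda/\mu)^{3/2}$. The centers $w'$ are linear combinations of earlier points, so each worker forms its own block of them. Suppose that $\kappa>2\sqrt n$ and the asynchrony parameters are bounded, and take $\lambda=L/\sqrt n$. By \eqref{eq:rate}, each problem costs $O(n\log\kappa)$ epochs. The total is $O(n^{3/4}\sqrt\kappa\,\log\kappa\,\log(1/\epsilon))$.
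\end{remark}

\section{Conclusion}
We showed that asynchronous SVRG and SAGA on vertically partitioned data converge linearly without a gradient bound, with complexity factor $n+\sqrt n\,\kappa$. The factor $\sqrt n$ is necessary already for two workers with exact reads and bounded speed fluctuations. Our lower bounds concern constant step sizes. We do not claim optimality in $q,\eta_1,\eta_2,\tau$, or for AFSGD-VP.

\section*{Appendix}
\subsection*{Appendix A: Proof of Theorem \ref{t1}}
We begin with two lemmas that hold for all three algorithms. Write $\E_t=\E[\,\cdot\mid\mathcal F_t]$ and
\[
g_t=\nabla_{\psi(t)}f(\hw_t),\qquad \xi_t=\hv_t-g_t,\qquad\text{so that }\E_t\xi_t=0 .
\]
Let $0<\rho\le\gamma\mu/4$ with $\rho\tau\le\frac12$, and suppose $\gamma L_{\max}\le\frac12$. These conditions hold in Theorems \ref{t1}--\ref{t3}, with $\rho=\gamma\mu/4$ in Theorem~\ref{t1}. Define
\[
S_k=\E\sum_{t\in I_k}\|g_t\|^2,\qquad N_k=\E\sum_{t\in I_k}\|\xi_t\|^2,\qquad \Gamma_k=\E\|\nabla f(\bw_k)\|^2 .
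\]
Fix a horizon $K$ and weights $a_k=(1-\rho)^{-k}$. Dropping the subscript denotes a weighted sum, as in $S=\sum_{k<K}a_kS_k$. Put
\[
W=3\Lambda\gamma^2L^2(S+N).
\]
The event $\{t\in I_k\}$ belongs to $\mathcal F_t$ and $t_K$ is bounded. We may therefore condition term by term in these sums.

Let $\bJ(w)=(\nabla f_1(w),\dots,\nabla f_n(w))$. For such an array $A$, write $|A|^2=\frac1n\sum_i\|A_i\|^2=\sum_\ell|A|_\ell^2$, where $|A|_\ell$ involves only block $\ell$. Convexity and smoothness \citep[Theorem 2.1.5]{nesterov2004} give $|\bJ(w)-\bJ(w')|\le L\|w-w'\|$ and
\begin{equation}\label{eq:breg}
|\bJ(w)-\bJ(w')|^2\le2L\,B(w,w'),\qquad B(w,w')=f(w)-f(w')-\langle\nabla f(w'),w-w'\rangle .
\end{equation}
Strong convexity gives $e_k\le\Gamma_k/(2\mu)$.

\begin{lemma}\label{l1}
Both $L^2\E\sum_{t<t_K}a_{k(t)}\|\hw_t-w_t\|^2$ and $L^2\E\sum_{t<t_K}a_{k(t)}\|\hw_t-\bw_{k(t)}\|^2$ are at most $W$. Moreover, $\Gamma\le2(S+W)$.
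\end{lemma}
\begin{proof}
Updates of different workers are orthogonal, so
\[
\|\hw_t-w_t\|^2\le\gamma^2\eta_2\sum_{u\in D(t)}\|\hv_u\|^2,\qquad
\|w_t-\bw_{k(t)}\|^2\le\gamma^2\eta_1\sum_{u\in I_{k(t)}}\|\hv_u\|^2 .
\]
Each $u$ lies in at most $\tau$ sets $D(t)$, and for these $a_{k(t)}\le(1-\rho)^{-\tau}a_{k(u)}\le2a_{k(u)}$. An epoch has at most $q\eta_1$ iterations. The weighted expected sums of the two left sides are thus at most $2\eta_2\tau\gamma^2(S+N)$ and $q\eta_1^2\gamma^2(S+N)$. The first two claims follow from $\|x+x'\|^2\le\frac32\|x\|^2+3\|x'\|^2$. Since every worker appears in $I_k$,
\[
\|\nabla f(\bw_k)\|^2\le\sum_{t\in I_k}\bigl(2\|g_t\|^2+2L^2\|\hw_t-\bw_k\|^2\bigr),
\]
which gives the last claim.
\end{proof}

\begin{lemma}\label{l2}
We have $(1-\rho)(a_Ke_K-e_0)\le\frac\gamma4\,(-S+5W+2\gamma L_{\max}N)$.
\end{lemma}
\begin{proof}
Young's inequality gives $\langle\nabla f(w_t),g_t\rangle\ge\frac34\|g_t\|^2-L^2\|\hw_t-w_t\|^2$. With block smoothness and $\gamma L_{\max}\le\frac12$, this yields
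\[
\E_tf(w_{t+1})-f(w_t)\le-\frac\gamma2\|g_t\|^2+\gamma L^2\|\hw_t-w_t\|^2+\frac{\gamma^2L_{\max}}2\E_t\|\xi_t\|^2 .
\]
Multiply by $a_{k(t)}$, sum and take expectations. By Lemma~\ref{l1},
\[
(1-\rho)(a_Ke_K-e_0)-\rho\sum_{k<K}a_ke_k\le-\frac\gamma2S+\gamma W+\frac{\gamma^2L_{\max}}2N .
\]
Finally, $\rho\sum_{k<K}a_ke_k\le\gamma\Gamma/8\le\gamma(S+W)/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We have $\E_t\|\xi_t\|^2\le|\bJ(\hw_t)|_{\psi(t)}^2$. Split $\bJ(\hw_t)$ into three terms by inserting $\bJ(\bw_{k(t)})$ and $\bJ(w^*)$. Lemma~\ref{l1} and \eqref{eq:breg} give
\[
N\le3W+3\eta_1\kappa\Gamma+Z,\qquad Z=3\eta_1\sigma_*^2\sum_{k<K}a_k .
\]
Hence $S+N\le10\eta_1\kappa(S+W)+Z$. Since $W\le3\gamma\beta(S+N)$ and $\eta_1\kappa\gamma\beta\le1/200$, we get $0.85(S+N)\le10\eta_1\kappa S+Z$. Therefore
\[
5W+2\gamma L_{\max}N\le15\gamma\beta(S+N)\le S+18\gamma\beta Z .
\]
Apply Lemma~\ref{l2} and $\sum_{k<K}a_k\le(1-\rho)a_K/\rho$, and divide by $(1-\rho)a_K$.
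\end{proof}

\subsection*{Appendix B: Proof of Theorem \ref{t2}}
The next lemma is the main step. It bounds the change of the sample gradients over $p$ epochs by a quantity linear in $p$. We write $(k-p)_+=\max\{k-p,0\}$.

\begin{lemma}\label{l3}
For every integer $p\ge1$,
\[
Q_p:=\sum_{k<K}a_k\E|\bJ(\bw_k)-\bJ(\bw_{(k-p)_+})|^2
\le(1-\rho)^{-p}\gamma L\Bigl[\sqrt{\eta_1}\,p\,(3\Gamma+2S)+\frac N{\sqrt{\eta_1}}\Bigr].
\]
\end{lemma}
\begin{proof}
Let $j=(k-p)_+$. Convexity gives $f(\bw_r)-f(\bw_{r+1})\le\langle\nabla f(\bw_r),\bw_r-\bw_{r+1}\rangle$. Summing over $j\le r<k$ yields
\[
B(\bw_j,\bw_k)\le\sum_{r=j}^{k-1}\bigl\langle\nabla f(\bw_k)-\nabla f(\bw_r),\ \bw_{r+1}-\bw_r\bigr\rangle .
\]
Write $\bw_{r+1}-\bw_r=-\gamma(\overline g_r+\overline\xi_r)$, where the bars denote sums over $I_r$. Orthogonality of blocks gives $\E\|\overline g_r\|^2\le\eta_1S_r$. By Young's inequality, the term containing $\overline g_r$ has expectation at most $\gamma\sqrt{\eta_1}(\Gamma_k/2+\Gamma_r/2+S_r)$.

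The martingale property gives $\E\langle\nabla f(\bw_r),\overline\xi_r\rangle=0$ and $\E\|\sum_r\overline\xi_r\|^2=\sum_rN_r$. The noise terms together therefore contribute
\[
-\gamma\,\E\Bigl\langle\nabla f(\bw_k),\sum_r\overline\xi_r\Bigr\rangle\le\frac{\gamma\sqrt{\eta_1}\,p}2\Gamma_k+\frac\gamma{2\sqrt{\eta_1}\,p}\sum_rN_r .
\]
Consequently,
\[
\E B(\bw_j,\bw_k)\le\gamma\sqrt{\eta_1}\,p\,\Gamma_k+\gamma\sum_{r=j}^{k-1}\Bigl[\sqrt{\eta_1}\Bigl(\frac{\Gamma_r}2+S_r\Bigr)+\frac{N_r}{2\sqrt{\eta_1}\,p}\Bigr].
\]
Multiply by $2La_k$, use \eqref{eq:breg} and sum over $k$. Each $r$ occurs for at most $p$ values of $k$, and for these $a_k\le(1-\rho)^{-p}a_r$. The claim follows.
\end{proof}

\begin{lemma}\label{l4}
Suppose that $\gamma L\le1/(100R_m)$ and
\begin{equation}\label{eq:var}
N\le12W+56\gamma L\bigl[P_m(3\Gamma+2S)+\sqrt{\eta_1}\,N\bigr].
\end{equation}
Then $e_K\le(1-\rho)^Ke_0$.
\end{lemma}
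\begin{proof}
Put $x=\gamma L$. Then $x\sqrt{\eta_1}\le10^{-2}$, $x^2P_m\le10^{-4}$, $x^2\Lambda\le10^{-4}$ and $x^3P_m\Lambda\le10^{-6}$. Lemma~\ref{l1} gives $3\Gamma+2S\le8(S+W)$, so \eqref{eq:var} implies
\[
N\le28W+1019\,xP_m(S+W).
\]
Substituting this into $W=3\Lambda x^2(S+N)$ gives $W\le0.012(S+W)$, and hence $W\le0.013S$. It follows that $xN\le0.28W+0.102(S+W)\le0.11S$. Thus $5W+2\gamma L_{\max}N\le S$, and Lemma~\ref{l2} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Condition on the start of an inner loop, and take $K=m$ and $\bw_0=w^s$. For $t\in I_k$,
\[
\E_t\|\xi_t\|^2\le|\bJ(\hw_t)-\bJ(\bw_0)|_{\psi(t)}^2\le2L^2\|\hw_t-\bw_k\|^2+2|\bJ(\bw_k)-\bJ(\bw_0)|_{\psi(t)}^2 .
\]
Hence $N\le2W+2\eta_1Q_m$. Since $(1-\rho)^{-m}\le2$, Lemma~\ref{l3} gives \eqref{eq:var}. Apply Lemma~\ref{l4} and iterate over $s$.
\end{proof}

\subsection*{Appendix C: Proof of Theorem \ref{t3}}
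We first bound the variance by means of a reference table. Let $\pi_p=\frac1n(1-\frac1n)^{p-1}$ and
\[
\mathbf R_k=\sum_{p\ge1}\pi_p\,\bJ(\bw_{(k-p)_+}),\qquad Y_k=\E|\bJ(\bw_k)-\mathbf R_k|^2 .
\]
Then $\mathbf R_0=\bJ(w_0)$ and $\mathbf R_{k+1}-\mathbf R_k=\frac1n(\bJ(\bw_k)-\mathbf R_k)$.

\begin{lemma}\label{l5}
If $\rho\le1/(4n)$, then AFSAGA-VP satisfies $N\le12W+28\eta_1Y$.
\end{lemma}
\begin{proof}
Let $\alpha_t$ be the array formed by all tables before iteration $t$, and put
\[
h_k=\E|\alpha_{t_k}-\mathbf R_k|^2,\quad
H_k=\E\sum_{t\in I_k}|\alpha_t-\mathbf R_k|_{\psi(t)}^2,\quad
A_k=\E\sum_{t\in I_k}|\bJ(\hw_t)-\mathbf R_k|_{\psi(t)}^2 .
\]
We have $h_0=0$. Also $h_k\le H_k$, because a worker's table is unchanged until its first update in $I_k$. An update replaces one uniformly chosen entry, so for $t\in I_k$,
\[
\E_t|\alpha_{t+1}-\mathbf R_k|^2=|\alpha_t-\mathbf R_k|^2-\tfrac1n|\alpha_t-\mathbf R_k|_{\psi(t)}^2+\tfrac1n|\bJ(\hw_t)-\mathbf R_k|_{\psi(t)}^2 .
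\]
Sum over $I_k$. Then pass from $\mathbf R_k$ to $\mathbf R_{k+1}$ by means of $(1-\frac1{4n})|x+x'|^2\le|x|^2+4n|x'|^2$. This gives
\[
\bigl(1-\tfrac1{4n}\bigr)h_{k+1}\le h_k+\tfrac1n(-H_k+A_k+4Y_k).
\]
Multiply by $a_k$ and sum. Since $h_0=0$ and $(1-\frac1{4n})(1-\rho)\ge1-\frac1{2n}$, we obtain $H\le\frac12h+A+4Y$. Hence $H\le2A+8Y$.

Now $\E_t\|\xi_t\|^2\le|\bJ(\hw_t)-\alpha_t|_{\psi(t)}^2$ gives $N\le2A+2H\le6A+16Y$. Lemma~\ref{l1} gives $A\le2W+2\eta_1Y$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Since $n\rho\le\frac14$,
\[
\sum_p\pi_p(1-\rho)^{-p}=\frac1{1-n\rho}\le2,\qquad
\sum_pp\,\pi_p(1-\rho)^{-p}=\frac{n(1-\rho)}{(1-n\rho)^2}\le2n .
\]
Jensen's inequality and Lemma~\ref{l3} give
\[
Y\le\sum_p\pi_pQ_p\le2\gamma L\bigl[\sqrt{\eta_1}\,n(3\Gamma+2S)+N/\sqrt{\eta_1}\bigr].
\]
Lemma~\ref{l5} now gives \eqref{eq:var} with $m=n$, and Lemma~\ref{l4} finishes the proof.
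\end{proof}

\subsection*{Appendix D: Proof of Theorem \ref{t4}}
We describe the construction and then prove four lemmas. The auxiliary letters here are independent of those in Appendices A--C.

If $\gamma L>2$, take $f_i=\frac L2\|w\|^2$, start from $w_0\ne0$, and let the workers alternate. Each epoch multiplies the mean iterate by $1-\gamma L$, so the error diverges by Jensen's inequality. From now on, assume $\gamma L\le2$.

\smallskip
\noindent\textbf{Parameters.} We will fix absolute constants in the following order: $\lambda\in(0,\frac18]$ small, $T$ large, $K\ge1200$ large, and finally $C_0$. Put
\[
h=K\max\{\gamma\mu,1/m\},\qquad b=K\sqrt h,\qquad\delta=\sqrt{2h/b}.
\]
The hypothesis on $\gamma$ gives $b^2\le K^3(\gamma L)^2/C_0$ and $\kappa\ge C_0/2$. A large $C_0$ therefore makes both $b$ and $b/(\gamma L)$ as small as we wish.

The symbols $c,C$ denote positive numerical constants independent of $\lambda,T,K$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $b\to0$ and may depend on $\lambda,T,K$, but on nothing else. For example, $\gamma\mu\le h=O(b^2)$ and $b\delta=O(b^{1.5})$.

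\smallskip
\noindent\textbf{The model.} Write $w=(y,u,v)$. Worker 1 holds $(y,u)$ and worker 2 holds $v$. Put
\[
z=u-v,\qquad s=y+z,\qquad\theta=(y,z).
\]
We use the asymmetric squared loss $\phi_a(x)=\frac12(x^2+ax|x|)$, whose derivative is $x+a|x|$. Each $\gamma f_i$ is $\frac{\gamma\mu}2\|w\|^2$ plus one of
\[
b\,\phi_0(y+\delta v),\qquad b\,\phi_0(y-\delta v),\qquad2b\,\phi_{-4\lambda}(y),\qquad4b\,\phi_\lambda(y+u-v).
\]
Each type occurs $n/4$ times. Set $\chi_i=1,-1,0,0$ for the four types. Every $f_i$ is $\mu$-strongly convex, with smoothness constant at most $\mu+14b/\gamma\le L$. Averaging gives
\begin{equation}\label{eq:f}
\gamma f(w)=b\Psi(\theta)+\frac h2v^2+\frac{\gamma\mu}2\|w\|^2,\qquad\Psi(\theta)=\phi_{-2\lambda}(y)+\phi_\lambda(y+z).
\end{equation}
Thus $w^*=0$, and it suffices to prove that $\E v^2\to\infty$.

\smallskip
\noindent\textbf{The schedule.} A \emph{round of speed} $r\in\{1,2,3\}$ is one update of worker 1 followed by $r$ updates of worker 2. A \emph{phase} consists of $N=\lceil T/b\rceil$ rounds of equal speed. For a sign $\varsigma=\pm1$, the schedule $\Pi_\varsigma$ repeats a \emph{period} consisting of a phase of speed $2$ and then a phase of speed $2-\varsigma$. All reads are exact. We have $\eta_1=2$ for $\Pi_{+1}$ and $\eta_1=3$ for $\Pi_{-1}$.

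The main effect of a round on $\theta$ will be the map
\[
\mathcal T_r(\theta)=\theta-b\,\mathrm{diag}(1,1+r)\nabla\Psi(\theta).
\]
It is a gradient step in the norm $\|\theta\|_r^2=y^2+z^2/(1+r)$, which satisfies $\frac12\|\theta\|\le\|\theta\|_r\le\|\theta\|$. The function $\Psi$ is smooth and strongly convex with numerical constants. Hence, for small $b$, $\mathcal T_r$ fixes $0$ and is a $(1-cb)$-contraction in $\|\cdot\|_r$. We require $2e^{-cT}\le\frac12$. Let $r_j$ be the speed of round $j$, and let $\mathbf e=(1,0)$.

\begin{lemma}\label{l6}
Suppose that, from the start of a phase,
\[
\widetilde\theta_{j+1}=\mathcal T_{r_j}(\widetilde\theta_j)+\xi_j\mathbf e,\qquad
\theta_{j+1}=\mathcal T_{r_j}(\theta_j)+\xi_j\mathbf e+\zeta_j+\beta_j,
\]
where $\|\beta_j\|\le B$ and all partial sums $M_j=\sum_{j'<j}\zeta_{j'}$ have norm at most $M$. If $p$ phases have been completed before round $j$, then
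\[
\|\theta_j-\widetilde\theta_j\|\le2^{1-p}\|\theta_0-\widetilde\theta_0\|+C(M+B/b).
\]
\end{lemma}
\begin{proof}
Let $\Delta_j=\theta_j-M_j-\widetilde\theta_j$. The vectors $\mathcal T_r(\theta_j)-M_j$ and $\mathcal T_r(\theta_j-M_j)$ differ by at most $CbM$. In a phase of speed $r$, we therefore have
\[
\|\Delta_{j+1}\|_r\le(1-cb)\|\Delta_j\|_r+C(bM+B).
\]
After $j'$ rounds of this phase, $\|\Delta\|$ is at most $2(1-cb)^{j'}$ times its initial value plus $C(M+B/b)$. For a complete phase the factor is at most $\frac12$. Summing the geometric series over phases and adding $M$ proves the claim.
\end{proof}

The next lemma shows that centered noise shifts the mean of $z$ by an amount that depends on the speed. Put
\[
\nu_r=\frac{1+2\sqrt{2+r}}{\sqrt{\pi(3+r)}} .
\]
By Cauchy--Schwarz, $\nu_r\le\sqrt{5/\pi}$ with equality only at $r=2$. Thus $\nu_2>\nu_1$ and $\nu_2>\nu_3$.

\begin{lemma}\label{l7}
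Let the $\xi_j$ be i.i.d.\ and centered, with variance $b\sigma^2$ and $|\xi_j|\le\Xi$. Let $\widetilde\theta_0=0$. At the end of every phase of speed $r$,
\[
|\E\widetilde z+\lambda\sigma\nu_r|\le C(\lambda^2+e^{-cT}+b)\sigma+C\Xi .
\]
\end{lemma}
\begin{proof}
Extend the noise to negative times. By contraction, the recursion with constant speed $r$ has a stationary solution $\theta^\circ$, obtained by starting in the remote past. It satisfies $\E\|\theta^\circ\|_r^2\le(1-cb)\E\|\theta^\circ\|_r^2+b\sigma^2$, so its $L^2$ norm is at most $C\sigma$.

A phase of speed $r$ multiplies $\|\widetilde\theta-\theta^\circ\|$ by at most $2e^{-cT}\le\frac12$. By induction, $\widetilde\theta$ has $L^2$ norm at most $C\sigma$ at all phase ends. There we also have $|\E\widetilde z-\E z^\circ|\le Ce^{-cT}\sigma$.

Stationarity gives $\E\nabla\Psi(\theta^\circ)=0$. Hence $\E s^\circ=-\lambda\E|s^\circ|$ and $\E y^\circ=2\lambda\E|y^\circ|$, so
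\[
\E z^\circ=-\lambda\bigl(\E|s^\circ|+2\E|y^\circ|\bigr).
\]
Setting $\lambda=0$ changes $\mathcal T_r(\theta)$ by at most $C\lambda b\|\theta\|$. By contraction, it changes the stationary solution by at most $C\lambda\sigma$ in $L^2$. It remains to evaluate $\E|s|+2\E|y|$ for this linear stationary solution.

Its recursion has matrix $I-bA$ with $A=\left(\begin{smallmatrix}2&1\\1+r&1+r\end{smallmatrix}\right)$. Its covariance $\Sigma$ solves
\[
A\Sigma+\Sigma A^T=\sigma^2\mathbf e\mathbf e^T+bA\Sigma A^T .
\]
The operator on the left is invertible because $A$ has positive eigenvalues. Dropping the last term thus changes $\Sigma$ by at most $Cb\sigma^2$. The resulting equations are
\[
2\E[y(y+s)]=\sigma^2,\qquad\E[zs]=0,\qquad\E[z(y+s)]+(1+r)\E[ys]=0 .
\]
They give $\E s^2=\sigma^2/(2(3+r))$ and $\E y^2=(2+r)\sigma^2/(2(3+r))$.

Finally, we use the mean central limit theorem \citep{goldstein2010}. For independent centered $X_j$ with total variance $V$, it bounds the Wasserstein-1 distance between $\sum X_j$ and $\mathcal N(0,V)$ by $V^{-1}\sum\E|X_j|^3$. In the linear solution, $y$ and $s$ are $L^2$ limits of such sums, with terms bounded by $C\Xi$. Their absolute means are therefore within $C\Xi$ of $\sqrt{2/\pi}$ times their standard deviations. So $\E|s|+2\E|y|$ is within $Cb\sigma+C\Xi$ of $\sigma\nu_r$, which proves the lemma.
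\end{proof}

We now turn to the actual algorithms. The \emph{anchor} of a worker and a sample is the point at which the corresponding stored gradient was evaluated. For AFSVRG-VP, all anchors equal the snapshot. Let $a_i$ be the $v$-coordinate of worker 1's anchor for sample $i$. A \emph{segment} consists of $J=\lceil b^{-0.3}\rceil$ periods, and so has at most $7JN=O(b^{-1.3})$ iterations. For $X>0$, define the box
\[
\mathcal B_X=\{w:\ |v|\le4X,\ \|\theta\|\le b^{0.8}X\}.
\]

\begin{lemma}\label{l8}
Suppose that a segment starts with $|v_0|\le3X$, $\|\theta_0\|\le b^{0.82}X$ and all anchors in $\mathcal B_X$. Stop it if the iterate leaves $\mathcal B_X$, and let $v_{\rm end}$ be the final value of $v$. Conditionally on the starting state, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Throughout the segment, $|v-v_0|=O(b^{0.5}X)$. Except with probability $\exp(-b^{-0.01})$, there is no exit, $\|\theta\|\le2\|\theta_0\|+O(b^{0.84}X)$ throughout, and $\|\theta\|=O(b^{0.84}X)$ at the end.
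\item Suppose that $\varsigma v_0\le-X/2$, or that initially at least $n/4$ samples have $\chi_i\ne0$ and $|v_0-a_i|\ge X/3$. Then $\E[\varsigma(v_{\rm end}-v_0)]\ge JNhX/5$.
\end{enumerate}
\end{lemma}
\begin{proof}
In $\mathcal B_X$ we have
\begin{equation}\label{eq:grad}
\gamma\nabla f_i(w)=(b\delta\chi_iv,\,0,\,0)+O(b^{1.8}X).
\end{equation}
One iteration thus changes $v$ by $O(b^{1.8}X)$ and $\theta$ by $O(b^{1.5}X)$. This proves the bound on $v-v_0$.

Each update is an exact block gradient step plus a martingale difference, which we call noise. By \eqref{eq:f}, the changes in a round of speed $r$ are
\begin{equation}\label{eq:round}
\begin{aligned}
\Delta y&=-b\phi_{-2\lambda}'(y)-b\phi_\lambda'(s)+O(b^{2.5}X)+\text{noise},\\
\Delta u&=-b\phi_\lambda'(s)-\gamma\mu v_0+O(b^{2.5}X)+\text{noise},\\
\Delta v&=rb\phi_\lambda'(s)-r(h+\gamma\mu)v_0+O(b^{2.5}X)+\text{noise},
\end{aligned}
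\end{equation}
where $y,s$ are taken at the start of the round. Hence $\theta_{j+1}=\mathcal T_{r_j}(\theta_j)+\beta_j+\text{noise}$, with
\[
\|\beta_j\|\le B=7h|v_0|+O(b^{2.5}X).
\]

(i) The stopped noise has $O(b^{-1.3})$ increments of size $O(b^{1.5}X)$. The squares of these bounds sum to $O(b^{1.7}X^2)$. By the maximal Azuma inequality, all partial sums are at most $b^{0.84}X$, except with probability $\exp(-b^{-0.01})$.

On this event, apply Lemma~\ref{l6} with $\widetilde\theta=0$ and $\xi=0$. It gives $\|\theta_j\|\le2^{1-p}\|\theta_0\|+O(b^{0.84}X)$ at the start of every round up to an exit. A round moves $\theta$ by only $O(b^{1.5}X)$, so no exit occurs. The bound at the end follows because $p=2J$ there.

(ii) \emph{Freezing the noise.} Let $a_i^0$ be the initial values of the $a_i$. If worker 1 draws $i$ in round $j$, put
\[
\xi_j=-b\delta\Bigl[\chi_i(v_0-a_i^0)-\frac1n\sum_{i'}\chi_{i'}(v_0-a_{i'}^0)\Bigr].
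\]
These variables are i.i.d., centered and $O(b^{1.5}X)$. Their variance is $b\sigma^2$, where
\[
\sigma^2=2h\operatorname{Var}_i\bigl(\chi_i(v_0-a_i^0)\bigr).
\]
Let $\widetilde\theta$ be the process of Lemma~\ref{l7} driven by them.

During the segment, the fraction of worker 1's anchors that change is at most $2JN/n=O(b^{0.7})$ for AFSAGA-VP, since $1/n\le h$. It is zero for AFSVRG-VP. By \eqref{eq:grad}, the actual noise in $\theta$ minus the frozen noise is a martingale difference sequence. Up to the exit, its conditional second moments are
\[
O(b^{3.6}X^2)+O(b^3)\bigl(|v-v_0|^2+b^{0.7}X^2\bigr)=O(b^{3.6}X^2).
\]
By Doob's inequality, its largest partial sum $M$ satisfies $\E M=O(b^{1.15}X)$.

All quantities below are at most $X$ times a fixed power of $1/b$. The exceptional event in (i) therefore contributes $o(b)X$ to their expectations, and we may compute as if there were no exit. Note also that $b^{0.8}=o(Jb)$. Lemma~\ref{l6} now gives
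\begin{equation}\label{eq:couple}
\E\sum_{\text{phase ends}}|z-\widetilde z|\le J\bigl(Ch|v_0|/b+o(b)X\bigr).
\end{equation}

\emph{The motion of $v$.} In $r\Delta u+\Delta v=(1+r)\Delta v+r\Delta z$, the terms $\phi_\lambda'(s)$ of \eqref{eq:round} cancel. With $\omega_r=r/(1+r)$, we obtain
\[
\Delta v=-\omega_r\Delta z-\omega_r(h+2\gamma\mu)v_0+O(b^{2.5}X)+\text{noise}.
\]
Let $z_p'$ and $z_p''$ be the values of $z$ after the first and second phases of period $p$. Summing over the segment gives
\[
v_{\rm end}-v_0=(\omega_{2-\varsigma}-\omega_2)\sum_{p=1}^J(z_p'-z_p'')-JNh'v_0+O(b^{0.8}X)+\text{noise},
\]
where $h'=(\omega_2+\omega_{2-\varsigma})(h+2\gamma\mu)\in[h,6h]$. The $O(\cdot)$ term includes the boundary term $\omega_2(z_0-z_J'')$.

For both signs, $\varsigma(\omega_{2-\varsigma}-\omega_2)\le-\frac1{12}$ and $\nu_2>\nu_{2-\varsigma}$. Choose $\lambda$ small and then $T$ large. Lemma~\ref{l7} then gives $\E(\widetilde z_p'-\widetilde z_p'')\le-c\lambda\sigma+o(b)X$. Increase $T$ if necessary, so that $C/b\le N/2$ in \eqref{eq:couple}. We conclude that
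\begin{equation}\label{eq:drift}
\frac1J\E[\varsigma(v_{\rm end}-v_0)]\ge c\lambda\sigma-\tfrac12Nh|v_0|-Nh'\varsigma v_0-o(b)X .
\end{equation}
Here $o(b)=o(Nh)$, because $Nh\ge Tb/K^2$.

If $\varsigma v_0\le-X/2$, the two middle terms of \eqref{eq:drift} sum to at least $NhX/4$, and the claim follows. In the other case, $\chi_i(v_0-a_i^0)$ vanishes for half of the samples and has modulus at least $X/3$ for a quarter of them. Its variance is then at least $\frac18(X/3)^2$, so
\[
\sigma\ge\frac{\sqrt h\,X}6=\frac{KhX}{6b}\ge\frac K{12T}NhX .
\]
The two middle terms sum to at least $-20NhX$. Choosing $K$ with $c\lambda K/(12T)\ge21$ proves the claim.
\end{proof}

The last lemma turns this drift into exponential growth. Put $t_*=150/h$ and
\[
Z_t=v_t^2\,\mathbf 1\{\varsigma v_t>0,\ \|\theta_t\|\le b^{0.82}|v_t|\},
\]
where $t$ now counts iterations.

\begin{lemma}\label{l9}
Run AFSAGA-VP, or one inner loop of AFSVRG-VP continued indefinitely, under $\Pi_\varsigma$. Suppose that $\varsigma v_0=-X<0$, that $\|\theta_0\|\le b^{0.82}X$, and that all anchors equal $w_0$. Then $\E Z_t\ge\frac15X^22^{t/t_*}$ for all $t\ge t_*$.
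\end{lemma}
\begin{proof}
Divide the run into stages $j=0,1,\dots$ with scales $X_j=2^jX$. Stage $j$ \emph{succeeds} at the first segment end where $\varsigma v\ge2X_j$, and the next stage then begins. It \emph{fails}, and no further stage begins, if one of the following happens by then:
\begin{itemize}[itemsep=0pt]
\item the exceptional event of Lemma~\ref{l8}(i) occurs at scale $X_j$;
\item a segment ends with $\varsigma v$ more than $X_j/20$ below its value at the start of the stage;
\item $\lceil20/(JNh)\rceil$ segments pass without success.
\end{itemize}
A stage lasts at most $140/h+7JN<t_*$ iterations. During stage $j$ we have $\varsigma v\le2.1X_j$. We also have $\varsigma v\ge-1.1X$ if $j=0$, and $\varsigma v\ge0.9X_j$ if $j\ge1$. Anchors are past iterates, so by induction every segment of stage $j$ meets the starting conditions of Lemma~\ref{l8} at scale $X_j$.

We next check the condition in Lemma~\ref{l8}(ii). For AFSAGA-VP, two consecutive stages replace at most $2t_*\le300n/K\le n/4$ anchors. For AFSVRG-VP they replace none. Hence at least $n/4$ samples with $\chi_i\ne0$ have an anchor that is the initial point or dates from stage $j-2$ or earlier. If $j\ge1$, these anchors have $\varsigma a_i\le0.525X_j$, so $|v-a_i|\ge X_j/3$. If $j=0$, they have $\varsigma a_i=-X$, so either $\varsigma v\le-X/2$ or $|v-a_i|\ge X/2$. The condition therefore always holds.

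Consider the values of $\varsigma v$ at the segment ends of stage $j$, stopped when the stage is over. Their conditional mean increments are at least $JNhX_j/5$. Over the allowed number of segments these add up to at least $4X_j$, while success needs an increase of at most $3X_j$. The martingale part has $O(b^{-0.7})$ increments of size $O(b^{0.5}X_j)$. By Doob's inequality, its modulus exceeds $X_j/20$ with probability $O(b^{0.3})$. Adding the exceptional events, we see that each stage succeeds with conditional probability $1-o(1)\ge\frac12$.

Throughout a successful stage $j\ge1$, Lemma~\ref{l8}(i) gives $\|\theta\|=O(b^{0.84}X_j)$. Hence $Z_t\ge0.81X_j^2$ there. We claim that if stage $j\ge1$ starts at time $t'\le t$, then
\[
\E[Z_t\mid\mathcal F_{t'}]\ge\tfrac15X_j^2\,2^{(t-t')/t_*}.
\]
We use induction on $t-t'$. With probability at least $\frac12$, the stage succeeds at a time $t''\in(t',t'+t_*)$. If $t''>t$, then $Z_t\ge0.81X_j^2$, which is at least twice the claimed bound. If $t''\le t$, the induction hypothesis and $X_{j+1}^2=4X_j^2$ show that $\E[Z_t\mid\mathcal F_{t''}]$ is at least twice the claimed bound. This proves the claim.

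Stage 1 starts before $t_*$ with probability at least $\frac12$. Therefore $\E Z_t\ge\frac12\cdot\frac15\cdot4X^2\cdot2^{t/t_*-1}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Start from $(0,-1,-1)$, where $\theta=0$. For AFSAGA-VP, use $\Pi_{+1}$. Lemma~\ref{l9} gives $\E v_t^2\to\infty$.

For AFSVRG-VP, use $\Pi_{+1}$ and $\Pi_{-1}$ in alternate inner loops, beginning with $\Pi_{+1}$. Each loop has a deterministic number of iterations, at least $2m\ge2K/h\ge4t_*$. If $Z>0$ at the end of a loop, the new snapshot satisfies the hypotheses of Lemma~\ref{l9} for the opposite sign, with $X^2=Z$. Each loop thus multiplies $\E Z$ by at least $16/5$. Hence $\E v^2\to\infty$ along the snapshots, and \eqref{eq:f} finishes the proof.
\end{proof}

\subsection*{Appendix E: Proof of Corollary \ref{c5}}
\begin{proof}
The upper bounds follow from \eqref{eq:rate}. By Theorem~\ref{t4} and the opening observation of Appendix D, finite complexity requires $\gamma L<C_0/\min\{\sqrt m,\kappa\}$ and $\gamma L\le2$. In particular, $\gamma\mu\le\frac12$.

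Take $f_i=\frac\mu2\|w\|^2$ on $\mathbb R^2$, with $w_0=(1,0)$ and alternating workers. After $k$ epochs, not counting snapshots, the mean iterate is $(1-\gamma\mu)^kw_0$. The relative error is thus at least $e^{-4\gamma\mu k}$. Accuracy $\epsilon$ requires
\begin{equation}\label{eq:slow}
k\ge\frac{\log(1/\epsilon)}{4\gamma\mu}\ge\frac{\kappa\min\{\sqrt m,\kappa\}}{4C_0}\log(1/\epsilon).
\end{equation}
With $m=n$, this proves (a) for AFSAGA-VP. For AFSVRG-VP the cost is $(1+n/m)k$, and $(1+n/m)\min\{\sqrt m,\kappa\}\ge\min\{2\sqrt n,\kappa\}\ge\sqrt n$. This proves (a).

For (b), it remains to prove the bound $\Omega(n\log(1/\epsilon))$. If $\gamma\mu\le1/n$, it follows from the first inequality in \eqref{eq:slow}. Otherwise, let $x_k$ be the first coordinate after $k$ epochs on the same instance.

With probability $(1-1/n)^{k+1}$, worker 1 does not draw sample 1 in its first $k+1$ updates. Its table then contains the values $\mu$ and $\mu x_k$ at two different indices. On this event, the conditional variance of $x_{k+2}$ is at least
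\[
\frac{\gamma^2\mu^2(1-x_k)^2}{2n}\ge\frac{(1-x_k)^2}{2n^3}.
\]
Since $1\le2x_k^2+2(1-x_k)^2$, we obtain
\[
e^{-2(k+1)/n}\le(1-1/n)^{k+1}\le2\E x_k^2+4n^3\E x_{k+2}^2 .
\]
If the relative error is at most $\epsilon$ from epoch $k$ on, the right side is at most $6n^3\epsilon\le\sqrt\epsilon$. Hence $k+1\ge\frac n4\log(1/\epsilon)$.
\end{proof}

\end{document}
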